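# A sharp threshold for recovering briefly visited anchor locations from GPS data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many days of noisy GPS records are needed to recover an individual's anchor locations when a single visit is too brief to be seen. Daily trajectories are IID. Between stays, the individual follows unknown roads of bounded curvature at a varying speed in a known range $[v_0,v_1]$, with $0<v_0<v_1$. Each anchor is visited with probability at least $p$, for a time at least $\tau$. A day has about $m$ roughly evenly spread records, with independent errors of scale $\sigma$. Put

$$
\delta=\Big(\frac{\sigma^2}{mv_0^2}\Big)^{1/3},\quad g=\log\frac{\sqrt{v_1}+\sqrt{v_0}}{\sqrt{v_1}-\sqrt{v_0}},\quad K=\frac1g\log\frac{\delta}{p\tau},\quad \Omega=K\Big(\frac\delta\tau\Big)^3. \tag{1}
$$

Under growth conditions that include $\delta\to0$, $\Omega\to\infty$ and $K=o(m\tau)$, the critical number of days is $\Omega^{(1+o(1))K}$. Above it, an explicit estimator recovers the whole anchor set for any centered errors obeying the variance bound. Below it, no test can decide whether an anchor exists, even with known Gaussian errors on a known straight road. For $p\le1/3$, we also find the threshold for locating an isolated anchor, visited briefly and without turning, to any accuracy between $v_1\tau$ and $v_1\delta$.

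## 1 Introduction

GPS devices can follow a person for weeks or months. A main use of these records is to find the person's anchor locations, the places where they repeatedly stop. Anchors are the origins and destinations of trips, and activity spaces are built around them. Home and work are easy to find. A brief stop is much harder, because under measurement error it looks like a slow stretch of travel.

Wu, Chen and Dobra (2025) gave this problem a statistical framework. They model each day as an IID random trajectory observed with noise, and they define anchors as the atoms of the distribution of the true location at a random time. They estimate anchors by the high local modes of a density estimate. Their convergence theory concerns the density of the noisy records. It leaves open which anchors can be recovered, and how much additional days help.

This paper answers these questions for brief stays. We allow the speed to vary freely within a known range, on roads of bounded curvature, and we assume dense timestamps and independent errors. Under the growth conditions of Assumption 3, the critical number of days $n^*$ satisfies

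$$
\log n^*=(1+o(1))\,K\log\Omega ,
$$

with $K$ and $\Omega$ as in (1). The upper and lower bounds agree in the leading constant.

For example, fix $\sigma$ and $p$, and let the number of days $n$ be a positive power of $m$. The shortest recoverable stay then lasts

$$
\delta\,\exp\Big\{-(1+o(1))\sqrt{\tfrac g3\log n}\Big\}.
$$

Here $\delta\asymp m^{-1/3}$ is the time resolution of a single day. The gain from pooling days exceeds every power of $\log n$ and falls short of every power of $n$. It is attained without knowing the error distribution.

### 1.1 Related work

In practice, stays are extracted from each trajectory by distance and duration thresholds and are then clustered (Hariharan and Toyama, 2004; Li et al., 2008). Density-based methods are developed by Chen and Dobra (2020) and Wu, Chen and Dobra (2025). Wu, Chen and Dobra (2026) bound the error in the time assigned to the places and roads of a given map. For a single noisy curve, there are multiscale tests of shape (Dümbgen and Spokoiny, 2001) and tests for stable intervals (Heinrichs, 2026). We are not aware of earlier lower bounds for recovering anchors from repeated trajectories.

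Our analysis pairs unbiased polynomial estimators with moment-matching priors, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The closest precedents use the growth of Chebyshev polynomials outside an interval, to estimate a support size (Wu and Yang, 2019) or a minimum Gaussian mean (Carpentier et al., 2021). Kania et al. (2025) apply moment matching to tolerant testing.

The product priors customary in this literature do not suit our problem. They would scatter stays over random places, whereas an anchor is one fixed place. We obtain dependent priors from an inequality for multivariate polynomials (Lemma 8), whose first step adapts an argument of Nisan and Szegedy (1994). We also use the $\chi^2$ bound of Wu and Yang (2020), in a multivariate form, and the median device of Nemirovsky and Yudin (1983).

### 1.2 Outline

Section 2 describes the model. Section 3 constructs the estimators, and Section 4 states the thresholds. Section 5 discusses limitations. The assumptions and all proofs are in the supplementary material.

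## 2 Statistical framework of anchor locations

The data are pairs $(X_{i,j},t_{i,j})\in\mathbb R^2\times[0,1]$, where $i=1,\dots,n$ indexes days and

$$
X_{i,j}=S_i(t_{i,j})+\epsilon_{i,j}.
$$

The timestamps are non-random and may differ between days. The latent trajectories $S_1,\dots,S_n$ are IID with law $P$.

### 2.1 Movement model with variable speed

Fix constants $0<v_0<v_1$, $\kappa>0$, $M\ge3$ and $R_0\ge v_1$. A trajectory is *admissible* if it is a Lipschitz map from $[0,1]$ into the disc $\{\|x\|\le R_0\}$, and the day splits into at most $M$ intervals that alternate between two types.

- **Stay.** The trajectory is constant, and the interval has length at least $\tau$.
- **Trip.** Almost everywhere, $S'(t)=v(t)e(t)$ with $v_0\le v(t)\le v_1$. The heading $e(t)$ is a unit vector that is $\kappa$-Lipschitz during the trip.

The heading may change arbitrarily across a stay. Routes may differ between days, and we do not require $S(0)=S(1)$.

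Let $\mathcal P(\tau,p)$ be the class of laws of admissible trajectories that have a finite, possibly empty, set $\mathcal A=\mathcal A(P)$ with two properties. Almost surely, every stay is at a point of $\mathcal A$. Each point of $\mathcal A$ receives a stay with probability at least $p$.

We call $\mathcal A$ the *anchor set*. If $U$ is an independent uniform time, then $\mathcal A$ is the set of atoms of $S(U)$, and each atom has mass at least $\rho=p\tau$. This model follows the simple movement model of Wu, Chen and Dobra (2025), with bounds on speed and curvature in place of constant speed.

### 2.2 Anchor locations and the GPS density

The average GPS density $f_{GPS}$ is the density of $S(U)+\epsilon$. It can carry almost no trace of a brief stay.

**Proposition 1.** *Let the errors be $N(0,\sigma^2\mathbb I_2)$ with $\sigma$ fixed. For all small $\tau$, there are two laws in $\mathcal P(\tau,1)$, one with no anchor and one with a single anchor, whose average GPS densities differ everywhere by at most $\exp(-\tau^{-1/2})$.*

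For fixed $\sigma$ and $p$, the threshold in Section 4 has $\log n=O(\log^2(1/\tau))$. At that sample size, the difference in Proposition 1 is smaller than every power of $1/n$. We therefore work with local speeds, which the density discards.

## 3 Estimating the anchor locations

Write $\bar v=(v_0+v_1)/2$ and $w=(v_1-v_0)/2$, so that $\cosh g=\bar v/w$. The construction uses a slack $\gamma\in(0,1)$ and a number $K_*\in[K,2K]$, specified in each theorem. Let $k$ be the smallest even integer that is at least $(1+\gamma/4)K_*$, and set

$$
L=\Big\lceil 4K\log\Omega+\log\frac1\delta\Big\rceil,\quad h=\frac1{\lceil 1/(\delta L)\rceil},\quad \ell=\frac{h}{\lceil 4h/\tau\rceil},\quad R=3v_1h,\quad \beta=\frac{\gamma g}8 .
$$

Divide each day into *windows* of length $h$, and each window into *blocks* of length $\ell$. Every window and block belongs to a specific day, and we suppress the day index.

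### 3.1 Subsamples and pilot estimates

Divide the day into $\lfloor m/c_0\rfloor$ equal slots, where $c_0$ is the constant in Assumption 1, and keep one record from each slot. Assign the odd slots cyclically to $L$ *pilot subsamples*. Assign the even slots cyclically to $k+1$ *main subsamples*, labeled $0,\dots,k$.

For a subsample and a time interval $I$, let $\bar X_I$ be the average of the subsample's records in $I$. If $I^-$ and $I^+$ are the first and second halves of $I$, the velocity estimate is

$$
\dot X_I=\frac{2(\bar X_{I^+}-\bar X_{I^-})}{|I|}.
$$

For a window $J$, the pilot position $\hat x_J$ is the coordinatewise median of the $L$ pilot averages $\bar X_J$. The pilot heading $\hat e_J$ is the coordinatewise median of the $L$ pilot vectors $\dot X_J/\|\dot X_J\|$, with $0/0=0$.

### 3.2 Chebyshev scores

Let $\zeta_j=\bar v+w\cos\frac{(2j-1)\pi}{2k}$, for $j=1,\dots,k$, be the Chebyshev nodes of $[v_0,v_1]$. A block $I$ in a window $J$ receives the score

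$$
Q_I=\prod_{j=1}^k\frac2w\Big(\big\langle \hat e_J,\dot X_I^{(j)}\big\rangle-\zeta_j\Big),
$$

where the superscript denotes the main subsample. Given the trajectory and the pilot estimates, the factors are independent. The conditional mean of $Q_I$ therefore does not depend on the error distribution. This mean is at least $e^{gk}$ during a stay, and it has size at most $e^{o(k)}$ during a trip whose heading is well estimated.

### 3.3 Pooling the days

Form $L$ disjoint groups of $n_0=\lceil\Omega^{(1+\gamma/2)K_*}\rceil$ days. Let $x$ range over the points of the grid $R\mathbb Z^2$ with $\|x\|\le R_0+R$. Within a group, let $\mathcal I_s(x)$ be the set of blocks whose window satisfies $\|\hat x_J-x\|\le s$. Define

$$
\hat D_s(x)=\frac{\ell}{n_0}\sum_{I\in\mathcal I_s(x)}Q_I,\qquad 
\tilde a(x)=\frac{\sum_{I\in\mathcal I_{4R}(x)}Q_I\,\bar X_I^{(0)}}{\sum_{I\in\mathcal I_{4R}(x)}Q_I},
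$$

with $\tilde a(x)=x$ if the denominator vanishes. The estimated anchor set is

$$
\hat{\mathcal A}=\big\{x:\ \hat D_{2R}(x)>\delta e^{\beta K}\text{ in more than half of the groups}\big\}.
$$

The refined location $\hat a(x)$ is the coordinatewise median of $\tilde a(x)$ over the groups.

## 4 Asymptotic theory

The quantities $n,m,\sigma,\tau,p$ vary along a sequence, and the other model constants are fixed. The assumptions are stated in Appendix A. Assumption 1 says that the timestamps are roughly evenly spread at rate $m$. Assumption 2 says that the errors are conditionally independent and centered, with second moment at most $2\sigma^2$. Assumption 3 is

$$
\delta\to0,\qquad \Omega\to\infty,\qquad \frac{K}{\log\log(1/\delta)}\to\infty,\qquad \frac K{m\tau}\to0,\qquad \delta K^2\to0. \tag{2}
$$

### 4.1 Recovering the anchor set

Let $\mathrm{Haus}$ denote the Hausdorff distance. It is zero between two empty sets and infinite between an empty set and a nonempty one.

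**Theorem 2.** *Suppose Assumptions 1–3 hold, and fix $\gamma\in(0,1)$.*

*(a) If $\log n\ge(1+\gamma)K\log\Omega$, then the estimator with $K_*=K$ satisfies*

$$
\Pr\big\{\mathrm{Haus}(\hat{\mathcal A},\mathcal A)\le 9v_1\delta L\big\}\to1,
$$

*uniformly over $\mathcal P(\tau,p)$ and over the error laws of Assumption 2. Moreover, $\delta L\to0$.*

*(b) Suppose $\log n\le(1-\gamma)K\log\Omega$ and the errors are IID $N(0,\sigma^2\mathbb I_2)$, independent of the trajectories. Then $\mathcal P(\tau,p)$ contains two laws on the same straight road, one with no anchor and one with a single anchor, whose data distributions have total variation distance tending to zero.*

The threshold has a simple interpretation. A day's records fix the position up to roughly the distance traveled in time $\delta$. An anchor may account for only a fraction $\rho/\delta$ of the time spent in such a stretch of road. A polynomial of degree $k$ that is bounded by one on $[v_0,v_1]$ can be of order $e^{gk}$ at speed zero, and no larger. Thus $K$ is the degree at which the anchor outweighs the travel around it. Each degree multiplies the variance by about $\Omega$, which leads to $\Omega^K$ days.

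The theorem also shows that unknown, heavy-tailed or location-dependent errors lead to the same threshold, on this scale, as known Gaussian errors.

#### 4.1.1 Even-spacing design and the shortest stay

**Corollary 3.** *Let $t_{i,j}=(2j-1)/(2m)$, fix $\sigma$ and $p$, and suppose Assumption 2 holds. Assume that $\log n/(\log\log m)^2\to\infty$ and $\log n=o(\log^2m)$. Let $\tau=\delta\exp(-\alpha\sqrt{\log n})$ for a constant $\alpha>0$. If $\alpha<\sqrt{g/3}$, the conclusion of Theorem 2(a) holds for small enough $\gamma$. If $\alpha>\sqrt{g/3}$, the conclusion of Theorem 2(b) holds for Gaussian errors.*

Shortening the stay by a power of $m$ is much more expensive. Fix $\sigma$, and take $\tau=m^{-a}$ and $p=m^{-b}$ with $1/3<a<1$ and $b\ge0$. Theorem 2 then gives

$$
\log n^*\sim\frac{(3a-1)(a+b-1/3)}{g}\,\log^2m .
$$

### 4.2 Locating an anchor

Fix $d_0>0$. An anchor $a$ is *passing* if it satisfies two conditions. No other anchor lies within distance $d_0$ of it. Almost surely, every stay at $a$ lasts at most $\delta$ and leaves the heading unchanged. For $v_1\tau\le r\le v_1\delta$, define

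$$
K_r=\frac1g\log\frac{v_1\delta^2}{\rho\, r}=K+\frac1g\log\frac{v_1\delta}r\ \in[K,2K].
$$

**Theorem 4.** *Suppose Assumptions 1–3 hold and $v_1\tau\le r\le v_1\delta$. Fix $\gamma\in(0,1)$.*

*(a) Suppose $\log n\ge(1+\gamma)K_r\log\Omega$, and take $K_*=K_r$. Then the conclusion of Theorem 2(a) holds. In addition, with probability tending to one uniformly, $\|\hat a(x)-a\|\le r$ for every passing anchor $a$ and every $x\in\hat{\mathcal A}$ within $d_0/2$ of $a$.*

*(b) Suppose $p\le1/3$, $\log n\le(1-\gamma)K_r\log\Omega$, and the errors are as in Theorem 2(b). Then $\mathcal P(\tau,p)$ contains two laws whose data distributions have total variation distance tending to zero, although each has a single anchor, both anchors are passing, and they are $3r$ apart.*

For fixed $p\le1/3$ and $r=v_1\tau$, we have $K_r\sim2K$. Locating a stay to within the distance that could be traveled during it therefore doubles the logarithm of the number of days required.

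## 5 Discussion and future directions

We have identified, to first order on the logarithmic scale, the number of days needed to recover briefly visited anchors in the regime (2). Several questions remain.

**Smoother speed profiles.** The lower bounds use speeds that change on the time scale $\tau$. They do not apply to the narrower model in which each trip has constant speed.

**Other regimes.** We do not treat bounded $\Omega$ or accuracies finer than $v_1\tau$. The lower bound in Theorem 4 is proved only for $p\le1/3$.

**Corners and correlated errors.** Our estimator needs smooth roads between stays and conditionally independent errors. A sharp corner could be mistaken for a stay, and correlation would bias the scores.

**Finite samples.** The tuning uses $\sigma,\tau,p,v_0,v_1$ and $c_0$, and it is chosen for the asymptotic analysis. We make no claim about its performance on a month of data.

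# Supplementary material

## A Assumptions

**Assumption 1 (Timestamps).** There is a constant $c_0\ge1$ such that, on each day, every interval $I\subset[0,1]$ with $|I|\ge c_0/m$ contains at least one and at most $c_0m|I|$ timestamps.

The even-spacing design satisfies this with $c_0=2$.

**Assumption 2 (Errors).** The days, each consisting of a trajectory and its errors, are independent. Given $S_i$, the errors $\epsilon_{i,j}$ are independent, have mean zero, and satisfy $\mathbb E(\|\epsilon_{i,j}\|^2\mid S_i)\le2\sigma^2$.

The error law may depend on the day, the time and the trajectory.

**Assumption 3 (Growth).** The limits in (2) hold.

The condition $\Omega\to\infty$ says that the signal-to-noise ratio $(\tau/\delta)^3$ of a shortest visit is $o(K)$. Since $K\to\infty$, it holds whenever $\tau\le\delta$. The condition $K=o(m\tau)$ gives each main subsample many records during a stay.

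## B Proofs

Throughout, $C$ is a constant that depends only on the fixed model constants and may change between occurrences. All $o(1)$ terms are uniform over the laws and designs considered, and statements hold far enough along the sequence.

Since $p\le1$, we have $\log(\delta/\tau)\le gK$. Also $(\tau/\delta)^3=K/\Omega=o(K)$. Together with (2), these give

$$
\begin{gathered}
K\log\Omega=O(K^2),\qquad \log L=o(K),\qquad \log(1/p)=O(K),\\
h\sim\delta L\to0,\qquad \tau=o(h),\qquad \ell\sim\tau/4,\qquad m\delta\to\infty .
\end{gathered}\tag{3}
$$

Let $T_k$ be the Chebyshev polynomial of degree $k$. We use two classical inequalities for real polynomials (Rivlin, 1990).

- **Markov's inequality.** If $F$ has degree at most $N$ and $|F|\le1$ on an interval of length $d$, then $|F'|\le2N^2/d$ there.
- **Chebyshev's extremal property.** If $F$ has degree at most $k$ and $|F|\le1$ on $[-1,1]$, then $|F(x)|\le|T_k(x)|$ for real $|x|\ge1$.

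We also use two elementary facts.

- **(M1)** If $L$ independent events each fail with probability at most $\eta=o(1)$, then at least half of them fail with probability at most $(4\eta)^{L/2}\le e^{-3L}$.
- **(M2)** If more than half of a list of planar vectors lie within $d$ of a point, then their coordinatewise median lies within $\sqrt2\,d$ of it.

### B.1 Proof of Proposition 1

Let $y_0=\bar v(1-\tau)/2$. Both trajectories are deterministic and run from $(-y_0,0)$ to $(y_0,0)$. The first moves at speed $\bar v$ and stays at the origin for time $\tau$. The second spends time $1/\bar v+\tau q(y)$ per unit length at $(y,0)$, where

$$
q(y)=\sum_{j<N}\frac{2j+1}{2y_0}\,\mathsf P_j(0)\,\mathsf P_j(y/y_0),\qquad N=\lfloor c\tau^{-1/2}\rfloor,
$$

and $\mathsf P_j$ are the Legendre polynomials.

By orthogonality, $\int_{-y_0}^{y_0} qF=F(0)$ for polynomials $F$ of degree less than $N$. In particular $\int q=1$, so the second trajectory takes exactly one day. Since $|q|\le N^2/(2y_0)$, its speed lies in $[v_0,v_1]$ when the constant $c$ is small.

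The two laws of $S(U)$ have the same moments of order less than $N$. The $N$-th derivative of the standard normal density is bounded by $\sqrt{N!}$. Taylor's theorem in $y$ therefore bounds the difference of the GPS densities by

$$
2\sigma^{-2}\frac{(y_0/\sigma)^N}{\sqrt{N!}}=\exp\big\{-(\tfrac12+o(1))N\log N\big\}.
$$

This is at most $\exp(-\tau^{-1/2})$ for small $\tau$. $\square$

### B.2 Proof of Theorem 2(a)

We allow any $K_*\in[K,2K]$ and assume $\log n\ge(1+\gamma)K_*\log\Omega$. By (3), $Ln_0\le n$, so the groups exist. Until the last step, we work within one group.

Define $\bar S_I=|I|^{-1}\int_IS$ and $\dot S_I=2(\bar S_{I^+}-\bar S_{I^-})/|I|$. Then $\dot S_I$ is the average of $S'$ under the triangular probability density on $I$, which is bounded by $2/|I|$.

**Lemma 5.** *Suppose a subsample consists of every $d$-th slot, with $d=o(m|I|)$. Conditionally on $S$,*

$$
\|\mathbb E\dot X_I-\dot S_I\|\le\frac{Cd}{m|I|},\qquad 
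\mathbb E\|\bar X_I-\mathbb E\bar X_I\|^2\le \frac{Cd\delta^3}{|I|},\qquad 
\mathbb E\|\dot X_I-\mathbb E\dot X_I\|^2\le \frac{Cd\delta^3}{|I|^3}.
$$

**Proof.** The subsample has $N=\lfloor m/c_0\rfloor|I|/d+O(1)$ timestamps in $I$. The $j$-th of them lies within $Cd/m$ of every point of the $j$-th of $N$ equal parts of $I$. Since $S$ is $v_1$-Lipschitz, $\|\mathbb E\bar X_I-\bar S_I\|\le Cd/m$. The variance of $\bar X_I$ is at most $2\sigma^2/N\le Cd\delta^3/|I|$. Applying both bounds to $I^+$ and $I^-$ gives the claims for $\dot X_I$. $\square$

Call a window $J$ *regular* if stays occupy at most $M\delta$ of it and some unit vector $e_J$ satisfies $\|e(t)-e_J\|\le\kappa h$ at all trip times in $J$. A window that lies inside a trip is regular.

**Lemma 6.** *There is an event $E$ of probability $1-o(1)$, determined by the group's trajectories and pilot records, on which the following hold.*

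1. *For every window $J$ and every $t\in J$, $\|\hat x_J-S(t)\|\le R$.*
2. *For every regular window $J$, $\|\hat e_J-e_J\|=o(1)$.*

**Proof.** Condition on the trajectories and apply Lemma 5 with $d=2L$. This is allowed because $L/(mh)\sim1/(m\delta)\to0$.

The mean of a pilot average $\bar X_J$ lies in the convex hull of $S(J)$, and its variance is at most $C\delta^2=o(h^2)$. With probability $1-o(1)$, the average therefore lies within $2v_1h$ of every point of $S(J)$.

A pilot velocity $\dot X_J$ has bias $O(1/(m\delta))$ and variance $O(L^{-2})$. In a regular window, $\dot S_J=v_Je_J+O(h)$ for a scalar $v_J\ge v_0(1-2M\delta/h)=v_0-o(1)$. With probability $1-o(1)$, the normalized pilot velocity is thus within $o(1)$ of $e_J$.

The pilot subsamples are conditionally independent. By (M1) and (M2), the claims fail for a given window with probability at most $e^{-3L}$. The group has $n_0/h\le\Omega^{4K}/\delta\le e^L$ windows, so a union bound completes the proof. $\square$

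Let $\mathcal F$ be the $\sigma$-field generated by the trajectories and pilot records. Given $\mathcal F$, the main records are independent, and so are the scores of distinct blocks. Write $\mu_I=\mathbb E(Q_I\mid\mathcal F)$.

**Lemma 7.** *There are deterministic numbers $1\le A=e^{o(K)}$ and $V$, with $V\Omega/n_0\to0$, such that the following hold.*

1. *Every block has $\mu_I\ge-A$ and $\mathbb E(Q_I^2\mid\mathcal F)\le V$.*
2. *A block inside a stay has $\mu_I\ge e^{gk}$.*
3. *On $E$, a block that lies inside a trip and belongs to a regular window has $|\mu_I|\le A$.*

**Proof.** Put $y=\langle\hat e_J,\dot S_I\rangle$ and $y_j=\langle\hat e_J,\mathbb E(\dot X_I^{(j)}\mid\mathcal F)\rangle$. By independence,

$$
\mu_I=\prod_{j=1}^k\frac2w(y_j-\zeta_j).
$$

We compare this with the polynomial

$$
Q(z)=\prod_{j=1}^k\frac2w(z-\zeta_j)=2T_k\Big(\frac{z-\bar v}w\Big).
$$

Inside a stay, every $y_j$ is zero. Hence $\mu_I=Q(0)=2\cosh(gk)$, which proves claim 2.

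We have $\|\hat e_J\|\le\sqrt2$ and $k=o(m\ell)$. By Lemma 5, there is a deterministic $\eta=o(1)$ with $|y_j-y|\le\eta$ for all $j$. By Lemma 6, we may enlarge $\eta$, keeping it $o(1)$, so that $y\in[v_0-\eta,v_1+\eta]$ for every block covered by claim 3.

Suppose that $y\in[v_0-\eta,v_1+\eta]$. The Cauchy–Schwarz inequality gives

$$
(|y-\zeta_j|+\eta)^2\le(1+\eta)\big((y-\zeta_j)^2+\eta\big).
$$

Therefore $|\mu_I|\le(1+\eta)^{k/2}|Q(y+\mathrm i\sqrt\eta)|$. For complex $z$, we have $|T_k(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^k$, and this maximum base tends uniformly to one as $z$ approaches $[-1,1]$. Thus $|\mu_I|\le A$ for some $A=e^{o(K)}$, which proves claim 3.

If $y$ lies outside $[v_0-\eta,v_1+\eta]$, all the factors $y_j-\zeta_j$ have the same sign. Since $k$ is even, $\mu_I\ge0$. So $\mu_I\ge-A$ in every case.

By Lemma 5, each factor of $Q_I$ has conditional second moment at most $C+Ck(\delta/\ell)^3\le C\Omega$. We may take $V=(C\Omega)^k$. Then $\log(V\Omega)=(1+\gamma/4+o(1))K_*\log\Omega$, which gives $V\Omega/n_0\to0$. $\square$

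We now prove the theorem.

**Step 1 (Mean and variance).** Fix a grid point $x$ and $s\in\{2R,4R\}$, and work on $E$. During every block of $\mathcal I_s(x)$, the trajectory is within $s+R\le5R$ of $x$. Let $\mathcal I^1$ consist of those blocks that lie inside a stay, and let $\mathcal I^0$ consist of the others. Put $\pi=\ell|\mathcal I^1|/n_0$.

A day's trips can be cut into at most $M+\kappa$ pieces of duration at most $1/\kappa$. On each piece, the projection of $S$ onto the initial heading increases at rate at least $v_0/2$. The piece therefore spends time at most $20R/v_0$ within $5R$ of $x$. In addition, at most $M$ blocks per day straddle a switch between a trip and a stay. Hence

$$
\ell|\mathcal I^0|/n_0\le Ch. \tag{4}
$$

Write $D=\mathbb E(\hat D_s(x)\mid\mathcal F)$. By Lemma 7, (4) and $\ell\le h$,

$$
D\ge\pi e^{gk}-CAh,\qquad \operatorname{Var}(\hat D_s(x)\mid\mathcal F)\le\frac{CV}{n_0}\,h(h+\pi). \tag{5}
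$$

Note that $Ah=\delta e^{o(K)}$, by (3).

**Step 2 (Far from the anchors).** Suppose $x$ is more than $3R$ from every anchor, and let $s=2R$. Every counted window lies inside a trip. Hence $\pi=0$, and Lemma 7 and (4) give $|D|\le CAh$. The variance in (5) is $o(h^2)$. So $\hat D_{2R}(x)\le\delta e^{\beta K}$ with probability $1-o(1)$.

**Step 3 (Near an anchor).** Suppose $\|x-a\|\le s-R$ for an anchor $a$. On $E$, every window that meets a stay at $a$ is counted.

By (3), $pn_0\to\infty$. With probability $1-o(1)$, at least $pn_0/2$ days of the group therefore contain a stay at $a$. Each such stay contains whole blocks of total length at least $\tau-2\ell\ge\tau/2$. On this $\mathcal F$-measurable event, $\pi\ge\rho/4$.

The choice of $k$ gives $\rho e^{gk}\ge\rho e^{gK_*}e^{2\beta K}\ge\delta e^{2\beta K}$, which is of larger order than $Ah$. By (5), $D\ge\pi e^{gk}/2\ge h+\pi$, and the conditional variance is $o(D^2)$. Thus, with probability $1-o(1)$,

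$$
\hat D_s(x)=(1+o(1))D,\qquad D\ge\tfrac18\,\rho e^{gK_*}e^{2\beta K}. \tag{6}
$$

In particular, if $x$ is within $R$ of an anchor, then $\hat D_{2R}(x)>\delta e^{\beta K}$ with probability $1-o(1)$.

**Step 4 (Voting).** The groups are independent, and there are at most $C/h^2\le Ce^{2L}$ grid points. Apply (M1) and a union bound. With probability at least $1-Ce^{-L}$, the set $\hat{\mathcal A}$ contains every grid point within $R$ of an anchor and no grid point farther than $3R$ from all anchors. Every anchor is within $R$ of a grid point. Hence $\mathrm{Haus}(\hat{\mathcal A},\mathcal A)\le3R\le9v_1\delta L$. $\square$

### B.3 Proof of Theorem 2(b)

We again allow any $K_*\in[K,2K]$. In this subsection we redefine

$$
k=\lfloor(1-\gamma/2)K_*\rfloor,\qquad N=\lceil K_*\log\Omega\rceil=O(K^2).
$$

**A family of trajectories.** Put

$$
B=2\lceil3\delta/\tau\rceil,\qquad W=B(1+\bar v/w)\tau,\qquad t_b=\tfrac12-\frac{bW}B\quad(b=0,\dots,B).
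$$

Then $W\le C(\delta+\tau)\to0$. For $b=1,\dots,B$, let $\psi_b$ be the continuous function that vanishes outside $[t_b,t_{b-1}]$, has slope $1$ on $[t_b,t_b+\tau]$, and has slope $-w/\bar v$ on $[t_b+\tau,t_{b-1}]$. Let $\phi$ equal $\bar vW$ on $[\frac12-W,\frac12]$ and fall linearly to zero on each side, with slope of absolute value $w$.

For $\theta=(\xi,u)\in[0,1]\times[0,v_1]^B$, define

$$
S_\theta(t)=\Big(\bar v\big(t-\tfrac12\big)+\xi\phi(t)+\sum_{b=1}^B(u_b-\bar v)\psi_b(t),\ 0\Big). \tag{7}
$$

This trajectory runs from $(-\bar v/2,0)$ to $(\bar v/2,0)$. Its speed is $u_b$ on $[t_b,t_b+\tau]$. At all other times its speed lies in $[v_0,v_1]$, because $|u_b-\bar v|\le\bar v$. Also, $S_\theta(t_b)=(\bar vW(\xi-b/B),0)$.

Write $u^b$ for $u$ with its $b$-th coordinate replaced by zero. For $0\le z\le1/2$, set

$$
\Theta=[0,1]\times[v_0,v_1]^B,\qquad 
\Theta_z=\big\{(b/B+z,\,u^b):\ u\in[v_0,v_1]^B,\ 1\le b\le B(1-z)\big\}.
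$$

A parameter in $\Theta$ gives an admissible trajectory with no stay. A parameter in $\Theta_z$ gives an admissible trajectory with one stay, of length $\tau$, at the point $(\bar vWz,0)$. This point does not depend on $b$.

Let $\Pi$ be the space of polynomials in $(\xi,u)$ of total degree at most $N$ and of degree at most $k$ in each $u_b$.

**Lemma 8.** *Let $F\in\Pi$ satisfy $|F|\le1$ on $\Theta$. For $u\in[v_0,v_1]^B$, put $\Delta_b(\xi)=F(\xi,u^b)-F(\xi,u)$. Then*

$$
\sum_{b=1}^B\ \max_{0\le\xi\le1}|\Delta_b(\xi)|\le\Gamma:=32N^4e^{gk}.
$$

The bound does not depend on $B$.

**Proof.** Fix $\xi$. For each $b$, choose $u_b'\in[v_0,v_1]$ to maximize the absolute change in $F$ when $u_b$ alone is replaced by $u_b'$. Call the signed change $d_b$.

For every $b$ with $d_b>0$, independently replace $u_b$ by $u_b'$ with probability $x$. Let $G(x)$ be the resulting expectation of $F$. Each monomial of $F$ involves at most $N$ coordinates, so $G$ is a polynomial of degree at most $N$. It satisfies $|G|\le1$ on $[0,1]$, and Markov's inequality gives

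$$
\sum_{b:\,d_b>0}d_b=G'(0)\le2N^2 .
$$

The negative changes are treated in the same way, so $\sum_b|d_b|\le4N^2$.

As a function of the new value of $u_b$, the change in $F$ is a polynomial of degree at most $k$, bounded by $|d_b|$ on $[v_0,v_1]$. By Chebyshev's extremal property, $|\Delta_b(\xi)|\le T_k(\bar v/w)|d_b|\le e^{gk}|d_b|$. Therefore

$$
\sum_b|\Delta_b(\xi)|\le4N^2e^{gk}\qquad\text{for every }\xi\in[0,1].
$$

By Markov's inequality in $\xi$, each $|\Delta_b|$ is at least half its maximum on a subinterval of length $1/(4N^2)$. Hence $\max|\Delta_b|\le8N^2\int_0^1|\Delta_b|$. Summing over $b$ proves the lemma. $\square$

**Lemma 9.** *Let $\nu_0$ and $\nu_1$ be finitely supported laws of $\theta$ that give the same expectation to every $F\in\Pi$. Suppose the errors are Gaussian as in Theorem 2(b), and $\log n\le(1-\gamma)K_*\log\Omega$. Then the two distributions of $n$ days of data have total variation distance $o(1)$.*

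**Proof.** Regard $\phi$ and $\psi_b$ as vectors of their values at one day's timestamps. By Assumption 1, $\|\phi\|^2\le C_1mW^3$ and $\|\psi_b\|^2\le C_1m\tau^3$ for a constant $C_1$. The vectors $\psi_b$ are orthogonal. With $\sigma_0^2=\sigma^2/(2C_1mW^3)$ and $\sigma_1^2=\sigma^2/(2C_1m\tau^3)$, the matrix

$$
\Sigma=\sigma^2\mathbb I-\sigma_0^2\phi\phi^T-\sigma_1^2\sum_b\psi_b\psi_b^T
$$

is therefore positive semidefinite.

Let $Z\sim N(\theta,\operatorname{diag}(\sigma_0^2,\sigma_1^2,\dots,\sigma_1^2))$. Substitute $Z$ for $\theta$ in (7) and add independent $N(0,\Sigma)$ noise. This reproduces the law of the first coordinates of the day's records, and the second coordinates are pure noise. It suffices to compare $n$ independent copies of $Z$ under the two mixtures.

Center $\theta$ at its $\nu_0$-mean and divide each coordinate by its noise level. Call the result $\vartheta=(\vartheta_0,\dots,\vartheta_B)$, and transform $Z$ in the same way. The space $\Pi$ is unchanged by this transformation. We have

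$$
\vartheta_0^2\le\lambda_0:=C(W/\delta)^3,\qquad \vartheta_b^2\le\lambda_1:=C(\tau/\delta)^3=CK/\Omega\quad(b\ge1).
$$

Since $B\tau^3\le W^3$, the sum $\Lambda=\lambda_0+B\lambda_1$ is at most $C(1+K/\Omega)=o(K)$.

Let $f_0,f_1$ be the two mixture densities, and let $\varphi$ be the standard normal density on $\mathbb R^{B+1}$. Jensen's inequality and the centering give $f_0\ge e^{-\Lambda/2}\varphi$. Expanding in Hermite polynomials,

$$
\chi^2:=\int\frac{(f_1-f_0)^2}{f_0}\le e^{\Lambda/2}\sum_{\alpha\in\mathbb N_0^{B+1}}\frac{\big(\mathbb E_{\nu_1}\vartheta^\alpha-\mathbb E_{\nu_0}\vartheta^\alpha\big)^2}{\alpha!}.
$$

A term vanishes unless $|\alpha|>N$ or $\alpha_b>k$ for some $b\ge1$. Each numerator is at most $4\lambda_0^{\alpha_0}\lambda_1^{|\alpha|-\alpha_0}$. The multinomial theorem and the bound $\sum_{j>d}x^j/j!\le e^xx^{d+1}/(d+1)!$ yield

$$
\chi^2\le4e^{3\Lambda/2}\Big(\frac{\Lambda^{N+1}}{(N+1)!}+B\,\frac{\lambda_1^{k+1}}{(k+1)!}\Big).
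$$

Since $\Lambda=o(N)$, the first term in parentheses is at most $e^{-N}\le\Omega^{-K_*}$. Since $k+1\ge K/2$, the second is at most $B(C/\Omega)^{k+1}$. Finally, $\log B=O(K)$, so

$$
n\chi^2\le e^{O(K)}\,\Omega^{-\gamma K_*/2}\to0.
$$

The $\chi^2$ divergence of the $n$-fold products is $(1+\chi^2)^n-1\to0$, which proves the lemma. $\square$

**Existence of the priors.** Take $K_*=K$. Then $pe^{gk}\le(\delta/\tau)e^{-\gamma gK/2}\le Be^{-\gamma gK/2}$. Since $N=O(K^2)$,

$$
8pN^2\Gamma\le B. \tag{8}
$$

For a compact parameter set $\Theta'$, let $\mathcal M(\Theta')$ be the convex hull of the functionals $F\mapsto F(\theta)$ on $\Pi$, for $\theta\in\Theta'$. It is a compact convex subset of a finite-dimensional space. Put

$$
\mathcal M_z=(1-p)\mathcal M(\Theta)+p\,\mathcal M(\Theta_z).
$$

We claim that $\mathcal M(\Theta)$ and $\mathcal M_0$ intersect. If they do not, strict separation gives $F\in\Pi$ with

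$$
\max_\Theta F<(1-p)\min_\Theta F+p\min_{\Theta_0}F .
$$

This polynomial is nonconstant, so it is nonconstant on $\Theta$, which has an interior. Normalize it so that its range on $\Theta$ is $[-1,1]$. Then

$$
\min_{\Theta_0}F>\frac{2-p}p. \tag{9}
$$

Let $(\xi^*,u)$ minimize $F$ on $\Theta$, and apply Lemma 8 at this $u$.

*Case $p\le1/2$.* Some $b$ has $\max|\Delta_b|\le\Gamma/B\le1/p$. Then $F(b/B,u^b)\le1+1/p\le(2-p)/p$, which contradicts (9).

*Case $p>1/2$.* By (8), $B\ge4N^2\Gamma$. By Markov's inequality, $F(\xi,u)\le0$ on a subinterval of $[0,1]$ of length $1/(2N^2)$ adjacent to $\xi^*$. This subinterval contains at least $B/(4N^2)$ of the points $b/B$. For one of these indices, $\max|\Delta_b|\le4N^2\Gamma/B\le1$. Then $F(b/B,u^b)\le1\le(2-p)/p$, which again contradicts (9).

A common point of the two sets gives finitely supported laws $\nu_0$ and $\nu_1$ that agree on $\Pi$. Under $\nu_0$, the trajectory never stops. Under $\nu_1$, it stays at the origin with probability $p$ and stays nowhere else. Both trajectory laws belong to $\mathcal P(\tau,p)$, and Lemma 9 completes the proof. $\square$

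### B.4 Proof of Corollary 3

Here $K\sim\alpha\sqrt{\log n}/g$, $\log\Omega\sim3\alpha\sqrt{\log n}$ and $m\tau=m^{2/3-o(1)}$. The conditions on $n$ therefore imply (2). Since $K\log\Omega\sim(3\alpha^2/g)\log n$, Theorem 2 applies for small enough $\gamma$. $\square$

### B.5 Proof of Theorem 4

**Part (a).** Section B.2 applies with $K_*=K_r$ and gives the Hausdorff bound $3R$. On that event, a point of $\hat{\mathcal A}$ within $d_0/2$ of a passing anchor is within $3R$ of it. So fix a grid point $x$ within $3R$ of a passing anchor $a$. Consider one group, take $s=4R$, and work on $E$ and on the event $\pi\ge\rho/4$ of Step 3.

During every counted window, the trajectory is within $8R<d_0$ of $a$. All stays in these windows are therefore at $a$. It follows that the windows are regular and that $\pi\le M\delta\le h$. Write

$$
\tilde a(x)-a=\frac{\hat H}{\hat D_{4R}(x)},\qquad \hat H=\frac\ell{n_0}\sum_{I\in\mathcal I_{4R}(x)}Q_I\big(\bar X^{(0)}_I-a\big).
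$$

Given $\mathcal F$, the two factors in each summand are independent.

If a block meets a stay, then $\|\mathbb E(\bar X_I^{(0)}\mid\mathcal F)-a\|\le v_1\ell\le r/4$. For every other block, this distance is at most $8R$, and $|\mu_I|\le A$ by Lemma 7. Negative values of $\mu_I$ occur only in $\mathcal I^0$, so (4) gives $(\ell/n_0)\sum_I|\mu_I|\le D+CAh$. Consequently,

$$
\|\mathbb E(\hat H\mid\mathcal F)\|\le v_1\ell\,(D+CAh)+CAh^2\le\frac{rD}4+CAh^2 .
$$

By Lemma 5, $\mathbb E(\|\bar X_I^{(0)}-a\|^2\mid\mathcal F)\le Ch^2+Ck\delta^3/\ell\le C\Omega h^2$. The conditional variance of $\hat H$ is therefore at most

$$
\frac{\ell}{n_0}(Ch+\pi)\cdot CV\Omega h^2=o(h^4).
$$

Since $\rho e^{gK_r}=v_1\delta^2/r$, inequality (6) gives $rD\ge v_1\delta^2e^{2\beta K}/8$. Hence $Ah^2=o(rD)$. Together with (6), this shows that $\|\tilde a(x)-a\|\le r/2$ with probability $1-o(1)$. Facts (M1) and (M2), with a union bound over the grid, prove part (a).

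**Part (b).** Use the construction of Section B.3 with $K_*=K_r$, and set $z=3r/(\bar vW)$. Since $\bar vW\ge6v_1\delta$, we have $z\le r/(2v_1\delta)\le1/2$. Also,

$$
pz\,e^{gk}\le\frac{\delta}{2\tau}\,e^{-\gamma gK_r/2}\le Be^{-\gamma gK/2},
$$

and hence $12pN^2z\Gamma\le B$.

Suppose that $\mathcal M_0$ and $\mathcal M_z$ are disjoint. Separating them and normalizing as before gives $F\in\Pi$, with range $[-1,1]$ on $\Theta$, such that

$$
2(1-p)<p\Big(\min_{\Theta_z}F-\max_{\Theta_0}F\Big). \tag{10}
$$

Fix $u\in[v_0,v_1]^B$. For $0\le y\le1/2$, define

$$
G(y)=\frac2B\sum_{b\le B/2}\Delta_b(b/B+y).
$$

Lemma 8 gives $|G|\le2\Gamma/B$, so Markov's inequality gives $|G(z)-G(0)|\le8N^2z\Gamma/B$. The average of $F(b/B+y,u^b)$ over $b\le B/2$ is an average over points of $\Theta_y$, and it differs from $G(y)$ by at most one. Thus (10) implies

$$
2(1-p)<2p+\frac{8pN^2z\Gamma}B\le2p+\frac23 .
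$$

This is false for $p\le1/3$, so the two sets intersect.

A common point gives two finitely supported laws of $\theta$ that agree on $\Pi$. Their trajectory laws lie in $\mathcal P(\tau,p)$ and have single anchors at $(0,0)$ and $(3r,0)$. Both anchors are passing, because the road is straight and $\tau\le\delta$. Lemma 9 completes the proof. $\square$
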